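\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bA}{\bm{A}}\newcommand{\bD}{\bm{D}}\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}\newcommand{\bK}{\bm{K}}\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}\newcommand{\bR}{\bm{R}}\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}\newcommand{\ba}{\bm{a}}\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}\newcommand{\bh}{\bm{h}}
\newcommand{\btau}{{\bm{\tau}}}\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\herm}{{\mathsf{H}}}\newcommand{\one}{\mathbf{1}}
\newcommand{\umin}{u^\star_{\min}}\newcommand{\umax}{u^\star_{\max}}
\DeclareMathOperator{\diag}{diag}
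\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Convergence Proof for Preconditioned Gradient Descent in Spike Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spike deconvolution asks for the locations and amplitudes of point sources blurred by a known point spread function (PSF). Gabet, Kalra, Ferreira Da Costa, and Lee stated that preconditioned gradient descent (PGD), started in an explicit basin, converges super-linearly to an explicit noise floor. We show that the statement is false as printed, and give a short proof of a corrected version. The proof treats a PGD step as an orthogonal projection and derives all conditioning estimates from Selberg's classical approximation of an interval. In normalized units, the formulas for the basin and the noise floor keep their original form. The original separation threshold is recovered for the ideal low-pass filter. For a general PSF the threshold must change, and we give an explicit one. Global convergence from an ESPRIT initialization follows at high signal-to-noise ratio.
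\end{abstract}

\section{Introduction}

An instrument with finite resolution records a point source as a shifted copy of its point spread function (PSF). Estimating the shifts and amplitudes of several overlapping copies is a non-convex least squares problem. A practical approach is to compute a first estimate with a subspace method such as ESPRIT~\cite{roy,swindlehurst} and to refine it by local descent. One then needs to know how accurate the first estimate must be, and how quickly the refinement reaches the noise level.

Ferreira Da Costa and Chi~\cite{chi} proved linear convergence of gradient descent with diagonal preconditioners. Gabet, Kalra, Ferreira Da Costa, and Lee~\cite{source} proposed a full preconditioner. Their main result, \cite[Theorem~1]{source}, asserts super-linear convergence of this preconditioned gradient descent (PGD) for an arbitrary PSF, several snapshots, and arbitrary noise.

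\subsection{Contributions, Prior Art, and Organization of the Paper}

We prove a corrected form of that theorem. Three corrections are made, and a counterexample shows that none can be omitted.
\begin{enumerate}
\item The error and the constants are made independent of the gain of the PSF and of the unit of time.
\item The amplitude error of a spike is its relative error over all snapshots. This changes nothing for a single snapshot.
\item The critical separation, printed as $\frac23\rho_{g'}$, must also depend on $\rho_g$. These flatness parameters are defined in Section~\ref{sec:metrics}.
\end{enumerate}
Our theorem allows the printed threshold $\frac23\rho_{g'}$ for the ideal low-pass filter, and the threshold $2\max(\rho_g,\rho_{g'})$ for every real PSF. We do not decide whether the factor $2$ can be lowered to $\frac23$ in general.

No proof is printed in~\cite{source}. Its authors base their analysis on Beurling--Selberg theory, citing the second-order approximants of~\cite{second}, and display a scalar error recursion. The proof below needs no second-order approximant. It treats the coupling between amplitudes and locations as one more weighted Gram matrix, whose weight changes sign and has integral zero. It also needs no estimate of the Hessian or of the variation of the preconditioner, because a step is an orthogonal projection of the noise plus a Taylor remainder.

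Several ingredients come from earlier work. The scalar recursion and its two fixed points are from~\cite{source}. We lower one of its coefficients, which is what yields a quadratic rate under noise. Reading a Gauss--Newton step as a linear least squares problem is standard~\cite{dennis}. Selberg's functions were built for the large sieve~\cite{montgomery,vaaler} and applied to super-resolution by Moitra~\cite{moitra}. For non-negative weights, Lemma~\ref{lem:sieve} is due to Ferreira Da Costa~\cite{weighted}, and a layer decomposition is used for its multivariate extension in~\cite{radial}. The introduction of~\cite{radial} also reports a treatment of confluent Vandermonde systems by discrete variation. We could not consult that treatment or the conference paper~\cite{eusipco}, and we claim no priority for the conditioning bounds. A different algorithm, gradient descent after variable projection, is shown to converge linearly in~\cite{varpro}.

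Section~\ref{sec:pgd} states and proves the theorem. Section~\ref{sec:esprit} deduces global convergence from an ESPRIT initialization. The quantitative ESPRIT bound of \cite[Theorem~2]{source} is neither used nor reproved. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The adjoint and pseudo-inverse of $\bA$ are $\bA^\herm$ and $\bA^\dagger$. The Fourier transform is $\widehat g(f)=\int g(t)e^{-2i\pi ft}\,dt$. An interval $I$ has length $|I|$ and indicator $\one_I$. The total variation of a function $\varphi$ over the whole real line, jumps included, is $\Var(\varphi)$.

\subsection{Problem Formulation}

Let $T>0$, let $N$ be odd, and put $J=[-\frac N{2T},\frac N{2T}]$. The $N$ sampled frequencies form the set $\Omega=J\cap T^{-1}\mathbb Z$. For a real-valued PSF $g\in L_1(\mathbb R)$ and locations $\btau\in\mathbb R^r$, define
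\[
\bG=\diag(\widehat g(f))_{f\in\Omega},\qquad
\bLam=\diag(-2i\pi f)_{f\in\Omega},\qquad
\bV_\btau=\big(e^{-2i\pi f\tau_j}\big)_{f\in\Omega,\;1\le j\le r}.
\]
The $L$ snapshots are the columns of
\[
\bY=\bG\bV_{\btau^\star}\bA^\star+\bZ,
\]
where $\bA^\star\in\mathbb C^{r\times L}$ and the noise $\bZ$ is arbitrary. The $j$-th row of $\bA^\star$ has norm $u_j^\star>0$. The smallest and largest of these norms are $\umin$ and $\umax$.

\subsection{Separation and Flatness Metrics}\label{sec:metrics}

For $0<\delta\le T$, a vector $\btau$ is \emph{$\delta$-separated} if $|\tau_j-\tau_{j'}+pT|\ge\delta$ for all $j\neq j'$ and $p\in\mathbb Z$. Let $\Delta$ be the largest such $\delta$ for $\btau^\star$. In particular, $\Delta=T$ when $r=1$.

The PSF enters through the weights
\[
w_p(f)=(2\pi f)^p\,|\widehat g(f)|^2\,\one_J(f).
\]
We assume that $w_0$ has finite variation and is not identically zero. The energies and flatness parameters are
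\[
E_g=\int w_0,\qquad E_{g'}=\int w_2,\qquad E_{g''}=\int w_4,
\]
\[
\rho_g=\frac{\Var(w_0)}{E_g},\qquad
\rho_{g'}=\frac{\Var(w_2)}{E_{g'}},\qquad
\rho_{g''}=\frac{\Var(w_4)}{E_{g''}}.
\]
These are the quantities of~\cite{source}, whose total variation norm we read as the variation of a function. The norm of the measure $w_p\,df$ would make every flatness parameter equal to $1$.

Since $g$ is real, $w_1$ is odd and $\int w_1=0$. We set
\[
\rho_\times=\frac{\Var(w_1)}{\sqrt{E_gE_{g'}}},\qquad
\lambda=\left\|\begin{pmatrix}\rho_g&\rho_\times\\ \rho_\times&\rho_{g'}\end{pmatrix}\right\|,
\]
and call a critical separation $\Delta_c$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\Delta_c\ge\frac\lambda2+\sqrt{\frac{E_g}{8E_{g'}}}.
\end{equation}

\section{Local Convergence of Preconditioned Gradient Descent}\label{sec:pgd}

The loss is $\frac12\|\bG\bV_\btau\bA-\bY\|_F^2$. At the iterate $(\bA_k,\btau_k)$, the model has the Jacobian
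\[
\bK_k(\bD,\bh)=\bG\bV_{\btau_k}\bD+\bG\bLam\bV_{\btau_k}\diag(\bh)\bA_k,
\qquad \bD\in\mathbb C^{r\times L},\quad \bh\in\mathbb C^r.
\]
PGD multiplies the gradient by $\bP_k=(\bK_k^\herm\bK_k)^{-1}$, so one step reads
\begin{equation}\label{eq:pgd}
\begin{gathered}
(\bD,\bh)=\bP_k\bK_k^\herm(\bY-\bG\bV_{\btau_k}\bA_k),\\
\bA_{k+1}=\bA_k+\bD,\qquad \btau_{k+1}=\btau_k+\re\bh.
\end{gathered}
\end{equation}
This is \cite[Algorithm~1]{source}, written with the exact Jacobian of the model and with the real part made explicit, so that the locations stay real. The proof applies equally if $\bh$ is restricted to $\mathbb R^r$ from the start. The error is measured by
\begin{equation}\label{eq:eta}
\eta_k^2=\sum_{j=1}^r\sum_{\ell=1}^L\frac{|a^{(k)}_{j,\ell}-a^\star_{j,\ell}|^2}{(u_j^\star)^2}
+\frac{E_{g'}}{E_g}\,\|\btau_k-\btau^\star\|^2 .
\end{equation}

\begin{theorem}[Local convergence of PGD]\label{thm:main}
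Let $\Delta_c$ be admissible and suppose that $\Delta>\Delta_c$. Put $\kappa=1-\Delta_c/\Delta$ and
\[
\alpha=1+\frac{\umax}{\umin}\,\frac{\sqrt{E_gE_{g''}}}{E_{g'}}
\sqrt{\frac{1+\frac12\rho_{g''}\Delta^{-1}}{\kappa}},\qquad
\beta=\frac1{\sqrt{TE_g\kappa}},\qquad
\varepsilon=\frac{\beta\|\bZ\|_F}{\umin}.
\]
Assume that $4(\alpha+1)\varepsilon\le1$ and that
\[
\eta_0<\gamma_+:=\frac{1+\sqrt{1-4(\alpha+1)\varepsilon}}{2(\alpha+1)}.
\]
Then every $\bP_k$ exists, and
\[
\limsup_{k\to\infty}\eta_k\le\gamma_\infty:=\frac{1-\sqrt{1-4(\alpha+1)\varepsilon}}{2(\alpha+1)}.
\]
The convergence into $[0,\gamma_\infty]$ is quadratic: the distance $d_k=\max(\eta_k-\gamma_\infty,0)$ satisfies $d_{k+1}\le\alpha(\alpha+1)d_k^2$.
\end{theorem}

The statement does not depend on units. For $c,s>0$, replace $\widehat g(f)$ by $c\,\widehat g(sf)$ and $\bZ$ by $c\bZ$, and multiply $T$, $\Delta_c$ and all locations by $s$. Then $\int w_p$ is multiplied by $c^2s^{-p-1}$, and every flatness parameter by $s$. Iterates are mapped to iterates, while $\eta_k$, $\kappa$, $\alpha$ and $\varepsilon$ are unchanged. We may therefore work in the units
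\begin{equation}\label{eq:units}
E_g=E_{g'}=1.
\end{equation}
In these units, $\alpha$, $\beta$, $\gamma_+$ and $\gamma_\infty$ are exactly the expressions of \cite[Theorem~1]{source}, with $\Delta_c$ in place of $\frac23\rho_{g'}$.

Under~\eqref{eq:units} we have
\begin{equation}\label{eq:moments}
E_{g''}\ge1,\qquad \lambda\ge\rho_g\ge\frac{2\pi}{\sqrt3}.
\end{equation}
The bound on $E_{g''}$ is the Cauchy--Schwarz inequality. For the bound on $\rho_g$, note that $w_0\le\rho_g/2$, so $w_0$ has mass at least $1-\rho_gt$ outside $[-t,t]$. Hence $1=\int w_2\ge4\pi^2\int_0^{1/\rho_g}2t(1-\rho_gt)\,dt=4\pi^2/(3\rho_g^2)$.

\subsection{Conditioning of the Jacobian}

We use Selberg's classical construction~\cite{montgomery,vaaler}. For every bounded interval $I$ and every $\delta>0$, there are continuous functions $S_\pm$ on $\mathbb R$, of size $O(f^{-2})$ at infinity, such that
\[
S_-\le\one_I\le S_+,\qquad \int S_\pm=|I|\pm\delta^{-1},\qquad
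\widehat{S}_\pm(t)=0\quad\text{for }|t|\ge\delta.
\]

\begin{lemma}\label{lem:sieve}
Let $\btau$ be $\delta$-separated. Let $\varphi$ be a real function of finite variation that is continuous on $J$ and vanishes outside $J$. Then $\bM(\varphi)=\bV_\btau^\herm\diag(\varphi(f))_{f\in\Omega}\bV_\btau$ satisfies
\[
\Big\|\bM(\varphi)-T\Big(\int\varphi\Big)\bI\Big\|\le\frac{T\Var(\varphi)}{2\delta}.
\]
\end{lemma}

\begin{IEEEproof}
Let $I\subset J$ be an interval and $\ba\in\mathbb C^r$. By Poisson summation and separation,
\[
\sum_{f\in T^{-1}\mathbb Z}S_\pm(f)\Big|\sum_ja_je^{-2i\pi f\tau_j}\Big|^2
=T\sum_{j,j'}\sum_{p\in\mathbb Z}a_j\overline{a_{j'}}\,\widehat{S}_\pm(\tau_j-\tau_{j'}+pT)
=T(|I|\pm\delta^{-1})\|\ba\|^2.
\]
The number $\ba^\herm\bM(\one_I)\ba$ lies between these two values, so $\|\bM(\one_I)-T|I|\,\bI\|\le T/\delta$.

Now write $\varphi=\int_0^\infty(\one_{\{\varphi>t\}}-\one_{\{\varphi<-t\}})\,dt$. Let $n(t)$ be the total number of intervals making up these two level sets. Each interval has two ends, so the coarea formula reads $\Var(\varphi)=2\int_0^\infty n(t)\,dt$. Apply the preceding bound to each interval and integrate over $t$.
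\end{IEEEproof}

\begin{lemma}\label{lem:jacobian}
Assume~\eqref{eq:units} and let $\btau$ be $\delta$-separated. Then
\begin{equation}\label{eq:upper}
\|\bG\bV_\btau\|^2\le T\Big(1+\frac{\rho_g}{2\delta}\Big),\qquad
\|\bG\bLam^2\bV_\btau\|^2\le TE_{g''}\Big(1+\frac{\rho_{g''}}{2\delta}\Big),
\end{equation}
and for all $\bX,\bX'\in\mathbb C^{r\times L}$,
\begin{equation}\label{eq:lower}
\|\bG\bV_\btau\bX+\bG\bLam\bV_\btau\bX'\|_F^2
\ge T\Big(1-\frac\lambda{2\delta}\Big)\big(\|\bX\|_F^2+\|\bX'\|_F^2\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The bounds~\eqref{eq:upper} are Lemma~\ref{lem:sieve} for $w_0$ and $w_4$. Let $\ba,\bb$ be corresponding columns of $\bX,\bX'$. Lemma~\ref{lem:sieve} for $w_0$, $w_1$ and $w_2$, with $\int w_1=0$, gives
\begin{align*}
\|\bG\bV_\btau\ba+\bG\bLam\bV_\btau\bb\|^2
&=\ba^\herm\bM(w_0)\ba+2\re\big(-i\,\ba^\herm\bM(w_1)\bb\big)+\bb^\herm\bM(w_2)\bb\\
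&\ge T\big(\|\ba\|^2+\|\bb\|^2\big)-\frac T{2\delta}
\big(\rho_g\|\ba\|^2+2\rho_\times\|\ba\|\|\bb\|+\rho_{g'}\|\bb\|^2\big).
\end{align*}
The last bracket is at most $\lambda(\|\ba\|^2+\|\bb\|^2)$. Sum over the columns.
\end{IEEEproof}

\subsection{Analysis of One Step}

\begin{lemma}\label{lem:step}
Assume~\eqref{eq:units} and $\Delta>\Delta_c$, with $\Delta_c$ admissible. If $\eta_k\le1/(\alpha+1)$, then $\bP_k$ exists and
\begin{equation}\label{eq:recursion}
(1-\eta_k)\,\eta_{k+1}\le(\alpha-1)\eta_k^2+\varepsilon.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Drop the index $k$. Put $\be=\btau-\btau^\star$ and $y=\|\be\|$, and define $x\ge0$ by $\eta^2=x^2+y^2$. Let $m=\sqrt{E_{g''}(1+\rho_{g''}/(2\Delta))}$. By~\eqref{eq:moments}, $m\ge1$ and
\[
\alpha-1=\frac{m\,\umax}{\sqrt\kappa\,\umin}\ge\kappa^{-1/2}\ge1 .
\]

\emph{Separation.} Put $\delta=\Delta-\sqrt2/(\alpha+1)$. Considering the cases $\kappa\le\frac14$ and $\kappa\ge\frac14$ shows that $4(1-\kappa)\le2+\kappa^{-1/2}\le\alpha+1$. Hence, by~\eqref{eq:admissible},
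\[
(1-\kappa)\delta\ge\Delta_c-\frac{\sqrt2}4\ge\frac\lambda2.
\]
Also, $\Delta>\pi/\sqrt3+\sqrt2/4>2$ by~\eqref{eq:admissible} and~\eqref{eq:moments}, while $\Delta-\delta\le\sqrt2/3<\frac12$. Therefore
\begin{equation}\label{eq:delta}
\delta\ge\frac34\Delta,\qquad 1-\frac\lambda{2\delta}\ge\kappa.
\end{equation}
Since $|e_j|+|e_{j'}|\le\sqrt2\,\eta$ for $j\ne j'$, every point $\btau^\star+t\be$ with $0\le t\le1$ is $\delta$-separated. Write $\bV_t$ for its Vandermonde matrix. By~\eqref{eq:upper}, \eqref{eq:delta} and $\rho_g\le\lambda$,
\[
\|\bG\bV_t\|^2\le2T,\qquad \|\bG\bLam^2\bV_t\|^2\le\tfrac43Tm^2,
\]
and consequently
\[
\|\bG\bLam\bV_t\|^2=\|(\bG\bV_t)^\herm\bG\bLam^2\bV_t\|\le\sqrt{8/3}\;Tm\le\tfrac53Tm^2.
\]

\emph{Projection.} The $j$-th row of $\bA$ has norm at least $(1-\eta)u_j^\star>0$. By~\eqref{eq:lower} and~\eqref{eq:delta}, $\bK$ is injective, so $\bP$ exists. The map $\bK\bP\bK^\herm$ is the orthogonal projection onto the range of $\bK$. Apply $\bK$ to the first line of~\eqref{eq:pgd} and add $\bK(\bA-\bA^\star,\be)$, which the projection fixes. This gives
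\begin{equation}\label{eq:projection}
\bK(\bA_{k+1}-\bA^\star,\be+\bh)=\bK\bP\bK^\herm(\bZ+\bR),
\end{equation}
where $\bR=\bG(\bV_0-\bV_1)\bA^\star+\bG\bLam\bV_1\diag(\be)\bA$. Bound the left side from below by~\eqref{eq:lower}, with $\bX=\bA_{k+1}-\bA^\star$ and $\bX'=\diag(\be+\bh)\bA$. Since $\btau_{k+1}-\btau^\star=\re(\be+\bh)$, we obtain
\begin{equation}\label{eq:step}
\sqrt{T\kappa}\;\umin\,(1-\eta)\,\eta_{k+1}\le\|\bZ\|_F+\|\bR\|_F.
\end{equation}

\emph{Remainder.} Taylor's formula gives
\[
\bR=\int_0^1t\,\bG\bLam^2\bV_t\diag(\be)^2\bA^\star\,dt+\bG\bLam\bV_1\diag(\be)(\bA-\bA^\star).
\]
We have $\|\diag(\be)^2\bA^\star\|_F\le\umax y^2$ and $\|\diag(\be)(\bA-\bA^\star)\|_F\le\umax xy$. Thus
\[
\|\bR\|_F\le\sqrt T\,m\,\umax\Big(\frac{y^2}{\sqrt3}+\sqrt{\frac53}\,xy\Big)\le\sqrt T\,m\,\umax\,\eta^2,
\]
because $\sqrt{5/3}\,xy\le x^2+\frac5{12}y^2$ and $\frac1{\sqrt3}+\frac5{12}<1$. Substituting in~\eqref{eq:step} proves~\eqref{eq:recursion}.
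\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume~\eqref{eq:units} and write $\gamma=\gamma_\infty$. Then $\varepsilon=\gamma-(\alpha+1)\gamma^2$ and $\gamma+\gamma_+=1/(\alpha+1)$. Whenever $\eta_k\le\gamma_+$, Lemma~\ref{lem:step} applies and gives
\[
\eta_{k+1}-\gamma\le\frac{\alpha\eta_k^2+\varepsilon}{1-\eta_k}-\gamma=q(\eta_k)\,(\eta_k-\gamma),
\qquad q(\eta)=\frac{\alpha\eta+(\alpha+1)\gamma}{1-\eta}.
\]
On $[0,\gamma_+]$ the function $q$ is non-negative and increasing, and $q(\gamma_+)=1$. So the error stays in $[0,\gamma]$ once it is there, and it decreases while it is in $(\gamma,\gamma_+)$. By induction, all iterates exist and $d_{k+1}\le q(\eta_0)\,d_k$. As $q(\eta_0)<1$, we get $d_k\to0$.

For the rate we may assume $d_k>0$. Substituting $\eta_k=\gamma+d_k$ in~\eqref{eq:recursion} gives
\[
(1-\eta_k)(\eta_{k+1}-\gamma)\le(\alpha-1)d_k^2+(2\alpha-1)\gamma d_k-\gamma^2
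\le\Big(\alpha-1+\big(\alpha-\tfrac12\big)^2\Big)d_k^2\le\alpha^2d_k^2.
\]
Since $1-\eta_k\ge\alpha/(\alpha+1)$, it follows that $d_{k+1}\le\alpha(\alpha+1)d_k^2$. \hfill$\blacksquare$

\medskip
The last step uses the coefficient $\alpha-1$ in~\eqref{eq:recursion}. The map $\eta\mapsto(\alpha\eta^2+\varepsilon)/(1-\eta)$ displayed in~\cite{source} has positive slope at $\gamma_\infty$ when $\bZ\ne0$, so by itself it gives only a linear rate.

\subsection{Size of the Critical Separation}

The next result is not needed for Theorem~\ref{thm:main}. It compares~\eqref{eq:admissible} with the threshold of~\cite{source}.

\begin{proposition}\label{prop:threshold}
For the ideal low-pass filter, meaning that $|\widehat g|$ is constant on $J$, the value $\Delta_c=\frac23\rho_{g'}=8T/N$ is admissible. For every PSF as above, $\Delta_c=2\max(\rho_g,\rho_{g'})$ is admissible.
\end{proposition}

\begin{IEEEproof}
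In the first case put $B=N/T$. Then $(\rho_g,\rho_\times,\rho_{g'})=(2,4\sqrt3,12)/B$ and $E_{g'}/E_g=\pi^2B^2/3$. The right side of~\eqref{eq:admissible} equals
\[
\frac1B\Big(\frac{7+\sqrt{73}}2+\frac1\pi\sqrt{\frac38}\Big)<\frac{7.97}B.
\]
In general, assume~\eqref{eq:units} and let $\mu=\max(\rho_g,\rho_{g'})$. We have $w_1=(w_0+w_2)\,\psi(2\pi f)$ with $\psi(x)=x/(1+x^2)$. Since $|\psi|\le\frac12$ and $|\psi'(x)|\le1/(1+x^2)$, the product rule and~\eqref{eq:moments} give
\[
\rho_\times\le\tfrac12(\rho_g+\rho_{g'})+2\pi\le(1+\sqrt3)\mu .
\]
Hence $\lambda\le(2+\sqrt3)\mu$. Also $1/\sqrt8\le\mu/10$ by~\eqref{eq:moments}, so $\lambda/2+1/\sqrt8<2\mu$.
\end{IEEEproof}

\section{Global Convergence with ESPRIT Initialization}\label{sec:esprit}

Following~\cite{source}, we initialize with the variant of ESPRIT from~\cite{swindlehurst}. Let the columns of $\bU$ be the $r$ leading left singular vectors of $\bY$. Let $\bPi_1$ and $\bPi_2$ delete the last and the first row, respectively, and put $\bG_i=\bPi_i\bG\bPi_i^\top$. The locations $\btau_0$ are $-T/(2\pi)$ times the arguments of the eigenvalues of
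\begin{equation}\label{eq:esprit}
(\bPi_1\bU)^\dagger\bG_1\bG_2^{-1}\bPi_2\bU,
\end{equation}
and the amplitudes are $\bA_0=(\bG\bV_{\btau_0})^\dagger\bY$.

\begin{corollary}
Suppose that $\Delta$ exceeds an admissible $\Delta_c$, that $\bG$ is invertible, and that $\bA^\star$ has full row rank. If $\|\bZ\|_F$ is small enough, then the conclusions of Theorem~\ref{thm:main} hold for this initialization, up to relabeling the spikes and shifting them by multiples of $T$.
\end{corollary}

\begin{IEEEproof}
Inequality~\eqref{eq:lower} at $\btau^\star$ forces $N\ge2r$, so the Vandermonde matrix $\bPi_1\bV_{\btau^\star}$ has full column rank. When $\bZ=0$, the matrix $\bY$ has rank $r$ and $\bU$ spans the range of $\bG\bV_{\btau^\star}$. The identity
\[
\bG_1\bG_2^{-1}\bPi_2\bG\bV_{\btau^\star}=\bPi_1\bG\bV_{\btau^\star}\diag\big(e^{-2i\pi\tau_j^\star/T}\big)
\]
then shows that~\eqref{eq:esprit} is similar to this diagonal matrix. So the initialization is exact.

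At $\bZ=0$ the $r$-th singular value of $\bY$ exceeds the next one, and both pseudo-inverses are taken at matrices of full column rank. The range of $\bU$, the eigenvalues of~\eqref{eq:esprit}, and $\bA_0$ are therefore continuous there. Thus $\eta_0\to0$ and $\varepsilon\to0$ as $\bZ\to0$, while $\gamma_+\ge1/(2\alpha+2)$.
\end{IEEEproof}

\section{Counterexamples to the Uncorrected Statement}\label{sec:examples}

The statement printed in~\cite{source} asserts the limit bound of Theorem~\ref{thm:main} and a super-linear rate. It takes $\Delta_c=\frac23\rho_{g'}$ and uses, in place of $\eta_k$, $\alpha$ and $\beta$,
\[
\tilde\eta_k^2=E_g\sum_{j,\ell}\frac{|a^\star_{j,\ell}|^2}{(u_j^\star)^4}\,|a^{(k)}_{j,\ell}-a^\star_{j,\ell}|^2+E_{g'}\|\btau_k-\btau^\star\|^2,\qquad
\tilde\alpha=1+\frac{\alpha-1}{\sqrt{E_g}},\qquad
\tilde\beta=\frac1{\sqrt{TE_{g'}\kappa}}.
\]
Under~\eqref{eq:units} we have $\tilde\eta_k\le\eta_k$, with equality if $L=1$. So the error bounds of Theorem~\ref{thm:main} also bound $\tilde\eta_k$ in those units.

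Each example below still applies after the other two corrections are made. The first and third use a common observation. Let $\bG$ be invertible, $N\ge2r$, and $\bZ=\bG\bV_{\btau^\star}\bD$ with $\bD$ small. Start PGD at the ground truth, which meets every basin condition. The confluent Vandermonde matrix $[\bV_{\btau^\star}\;\;\bLam\bV_{\btau^\star}]$ has full column rank, and the first step fits the data exactly. Hence
\begin{equation}\label{eq:stuck}
(\bA_k,\btau_k)=(\bA^\star+\bD,\btau^\star)\qquad\text{for all }k\ge1 .
\end{equation}
We also use that the formula for the noise floor implies $\gamma_\infty\le2\varepsilon$.

\subsection{Dependence on the Gain}

Take $L=1$, the ideal low-pass filter, $\Delta>8T/N$, and $\bD\neq0$ small enough for the printed noise condition. Replace $(g,\bZ)$ by $(cg,c\bZ)$ with $c\ge1$. Then $\kappa$ and $\tilde\beta\|\bZ\|_F$ are unchanged and $\tilde\alpha$ decreases, so the printed hypotheses still hold. The claimed noise floor stays below $2\tilde\beta\|\bZ\|_F/\umin$. But by~\eqref{eq:stuck}, for $k\ge1$ the error $\tilde\eta_k$ is $c$ times a positive constant. The printed conclusion fails for large $c$.

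\subsection{Weighting of the Amplitudes}

Take the ideal low-pass filter with $N\ge9$, in the units~\eqref{eq:units}. Let $r=1$, $\tau^\star=0$, $\bA^\star=(1,\dots,1)$ and $\bZ=0$. Put $F(t)=\sum_{f\in\Omega}\cos(2\pi ft)$. The vectors $\bG\bV_\btau$ and $\bG\bLam\bV_\btau$ are orthogonal, so for real $s\neq0$ one step is
\[
(s\bA^\star,\;t)\longmapsto\Big(\frac{F(t)}N\bA^\star,\;\;t+\frac{F'(t)}{s\,|F''(0)|}\Big).
\]
For small $t>0$ we have $F(t)>0$ and $0<-F'(t)\le|F''(0)|\,t$. Some $s\in(0,1)$ therefore sends the location to $-T/2$. It stays there forever, since $F'(-T/2)=0$ and $F(-T/2)=\pm1$.

However, $\tilde\eta_0^2=(1-s)^2/L+t^2$ can be made arbitrarily small, and $\tilde\alpha$ does not depend on $L$ or $t$. The printed statement would thus give convergence to the ground truth.

\subsection{Dependence of the Separation on the PSF}

Theorem~\ref{thm:main} becomes false if $\Delta_c$ is replaced by $C\rho_{g'}$, whatever the constant $C>0$. Take $T=1$, $N>\max(24C,4)$, $L=1$, and
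\[
\btau^\star=(0,\tfrac12)^\top,\qquad \bA^\star=(1,1)^\top,\qquad \bD=(d,-d)^\top\quad\text{with }d>0 .
\]
Let $\chi\ge0$ be a non-zero smooth even function supported in $[-1,1]$. For $0<s<1$, choose a real, even, smooth and compactly supported $\widehat g$ with
\[
\widehat g(f)^2=1+s^{-3/2}\chi(f/s)\qquad\text{on }J .
\]
As $s\to0$, we have $E_g\to\infty$. The bump changes $\int w_2$ and $\Var(w_2)$ by only $O(s^{1/2})$. So $\rho_{g'}\to12/N$ and $\kappa\to1-24C/N>0$.

The bump affects only the sample $f=0$, where $\bV_{\btau^\star}\bD$ vanishes. Hence $\|\bZ\|_F\le2d\sqrt N$, and the claimed noise floor is at most $4d\sqrt{N/(E_g\kappa)}$. Fix $s$ so that this is less than $d$, and then take $d$ small enough for the noise condition. By~\eqref{eq:stuck}, $\eta_k=\sqrt2\,d$ for all $k\ge1$, which exceeds the floor.

\section{Conclusion}\label{sec:conclusion}

After three corrections, the convergence theorem of~\cite{source} follows from one weighted large sieve inequality, the projection identity~\eqref{eq:projection}, and Taylor's formula. The argument accounts for the loss of separation along the iterates, and it gives a quadratic rate into the noise floor.

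One constant remains open. No multiple of $\rho_{g'}$ is a valid threshold for all PSFs, whereas $2\max(\rho_g,\rho_{g'})$ is. We do not know whether $\frac23\max(\rho_g,\rho_{g'})$ always suffices, as it does for the ideal low-pass filter.

\begin{thebibliography}{99}

\bibitem{roy} R. Roy and T. Kailath, ``ESPRIT---estimation of signal parameters via rotational invariance techniques,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~37, no.~7, pp.~984--995, 1989.

\bibitem{swindlehurst} A. L. Swindlehurst and J. H. Gunther, ``Methods for blind equalization and resolution of overlapping echoes of unknown shape,'' \emph{IEEE Trans. Signal Process.}, vol.~47, no.~5, pp.~1245--1254, 1999.

\bibitem{chi} M. Ferreira Da Costa and Y. Chi, ``Local geometry of nonconvex spike deconvolution from low-pass measurements,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~4, pp.~1--15, 2023.

\bibitem{source} J. Gabet, M. Kalra, M. Ferreira Da Costa, and K. Lee, ``Global convergence of ESPRIT with preconditioned first-order methods for spike deconvolution,'' arXiv:2502.08035, 2025.

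\bibitem{second} M. Ferreira Da Costa, ``Second-order Beurling approximations and super-resolution from bandlimited functions,'' in \emph{Proc. SampTA}, 2023, pp.~1--5.

\bibitem{dennis} J. E. Dennis and R. B. Schnabel, \emph{Numerical Methods for Unconstrained Optimization and Nonlinear Equations}. SIAM, 1996, ch.~10.

\bibitem{montgomery} H. L. Montgomery, ``The analytic principle of the large sieve,'' \emph{Bull. Amer. Math. Soc.}, vol.~84, no.~4, pp.~547--567, 1978.

\bibitem{vaaler} J. D. Vaaler, ``Some extremal functions in Fourier analysis,'' \emph{Bull. Amer. Math. Soc.}, vol.~12, no.~2, pp.~183--216, 1985.

\bibitem{moitra} A. Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' in \emph{Proc. STOC}, 2015. arXiv:1408.1681.

\bibitem{weighted} M. Ferreira Da Costa, ``The condition number of weighted non-harmonic Fourier matrices with applications to super-resolution,'' preprint, 2023. The bound is restated in \cite[Proposition~2.4]{radial}.

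\bibitem{radial} J. Gabet, M. Ferreira Da Costa, and K. Lee, ``Spectral conditioning of weighted multivariate Vandermonde operators via radial Beurling--Selberg approximation,'' arXiv:2611.18900, 2026.

\bibitem{eusipco} ``Global convergence of preconditioned gradient descent for multi-snapshot spike deconvolution,'' in \emph{Proc. 34th EUSIPCO}, Bruges, 2026, as cited in arXiv:2605.00585.

\bibitem{varpro} M. Kalra, M. Ferreira Da Costa, and K. Lee, ``Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection,'' arXiv:2607.09593, 2026.

\end{thebibliography}

\end{document}
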